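# Consistency of Shape-Constrained Kernel Regression: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

*Abstract:* Du, Parmeter, and Racine (2013) enforce shape constraints on a kernel regression estimator by reweighting the responses. Their main theorem says that the weights are eventually uniform when the constraints hold strictly, and gives rates when the constraints bind on a hyperplane. The binding case cannot be proved as stated: it is false with one predictor, and its hypothesis is impossible with two or more. We prove a corrected theorem for local polynomial smoothers in the interior of the design region, under explicit smoothness conditions. It includes the strict case. If the binding constraints vanish quadratically and contain the highest-order derivative across the hyperplane, it gives the published rates with two or three predictors, for the local linear smoother with more than three, and with one predictor at a larger bandwidth. The proof uses Bernstein's inequality and a deterministic lemma on projections, and needs no strong approximation.

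*Key words and phrases:* Cone projection, data tilting, local polynomial regression, shape restrictions.

## 1. Introduction

A regression function is often known to be monotone or concave, while its kernel estimate is not. Hall and Huang (2001) restored monotonicity by moving the weights of the observations as little as possible from uniformity. Du, Parmeter, and Racine (2013), henceforth DPR, extended this to $r$ predictors and several linear constraints on derivatives. Among other approaches, Mammen et al. (2001) treat constrained smoothing as a projection, and Yagi et al. (2020) constrain the local least squares fit itself.

The main result of DPR is their Theorem 2, which is modeled on Theorem 4.3 of Hall and Huang (2001) and compares the constrained and unconstrained estimators. The only proof we know of is in their online supplement and, according to the article, invokes a strong approximation. We have worked from the article alone.

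In this paper we show that the theorem has no proof at full strength, because parts (ii) and (iii) fail for $g(x)=x^3$ with normal errors. We then give a short proof of a corrected version. Under a modified hypothesis it recovers the published rates for $r=2,3$. For $r=1$ at the published bandwidth its conclusions are necessarily weaker.

The proof has three steps. First, the optimal weights are a multiple of a projection onto a cone. Second, one bump function gives weights that satisfy all constraints with room to spare. Third, the projection is locally small whenever these comparison weights are. The last step yields both the uniform rate and the exact proportionality of the two estimators away from the hyperplane.

The first two steps are standard in spirit, and comparison with explicit feasible weights goes back, in this problem, to Hall and Huang (2001). Our kernel estimates follow familiar lines; see Ruppert and Wand (1994), Masry (1996), and Hansen (2008). The third step borrows the weighted energy method of elliptic equations (Agmon (1982)) and the usual proof of Hardy's inequality. The closest result we know in optimization is the decay of sensitivity proved by Shin, Anitescu, and Zavala (2022). It requires linearly independent active constraints, where we require only a strictly feasible point.

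The paper is organized as follows. Section 2 describes the estimator and the published theorem. Section 3 states the corrected theorem, Section 4 gives counterexamples, and Section 5 lists what remains open. The results of Section 3 are proved in the Supplementary Material at the end.

## 2. The Constrained Estimator

### 2.1. The estimator

Let $Y_i=g(X_i)+\varepsilon_i$, $1\le i\le n$, with $X_i$ in a compact box $\mathcal I\subset\mathbb R^r$. Let $\mathcal J$ be a compact box in the interior of $\mathcal I$. The constraints are given by operators with constant coefficients,
$$\mathcal D_km=\sum_{|s|\le d}\alpha_{s,k}\,m^{(s)},\qquad k=1,\dots,T,$$
where $d$ is the highest order that occurs. Put
$$\hat g(x|p)=\sum_{i=1}^np_iA_i(x)Y_i,\qquad D(p)=\sum_{i=1}^n(p_i-n^{-1})^2 .$$
The uniform weights $p_u$ give the unconstrained estimator $\tilde g$. The constrained estimator is $\hat g=\hat g(\cdot|\hat p)$, where $\hat p$ minimizes $D(p)$ over $p\in\mathbb R^n$ subject to $\sum_ip_i=1$ and $\mathcal D_k\hat g(\cdot|p)\ge0$ on $\mathcal J$ for all $k$.

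We use the local polynomial smoother of any fixed degree $q\ge0$. Let $P(u)$ list the monomials of degree at most $q$, starting with $1$, and let $u_i=(X_i-x)/h$. Then
$$A_i(x)=h^{-r}e_1^\top M_n(x)^{-1}P(u_i)K(u_i),\qquad M_n(x)=\frac1{nh^r}\sum_iP(u_i)P(u_i)^\top K(u_i).$$
The case $q=0$ is the Nadaraya–Watson estimator and $q=1$ is the local linear estimator. The Priestley–Chao and Gasser–Müller estimators on a grid are treated at the end of Section S1.

**Assumption A1.**

(i) *The $X_i$ form a regular grid on $\mathcal I$ of mesh $O(n^{-1/r})$, or are independent with a continuous positive density $f$ on $\mathcal I$. The errors are i.i.d., independent of the design, with mean zero and variance $\sigma^2>0$. The kernel $K$ is a symmetric density with compact support in the open unit ball, and its derivatives of order at most $d$ are Hölder continuous.*

(ii) *$E|\varepsilon_i|^t<\infty$ for a sufficiently large $t$; $t=20$ is enough.*

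(iii) *$g\in C^d(\mathcal I)$.*

(iv) *$h\propto n^{-\gamma}$, where $0<\gamma\le\gamma_0=1/(3r+2d)$.*

(v) *For a random design $f\in C^d(\mathcal I)$. For a grid $K\in C^{2d+2}$.*

With $\gamma=\gamma_0$, conditions (i)–(iv) are those of DPR, with two conventions. We keep $\mathcal J$ away from the boundary, and we read their smoothness conditions as covering all derivatives of order at most $d$. Condition (v) is additional. DPR mention smoothness of $f$ in their commentary, and Example 3 shows that continuity alone is not enough.

### 2.2. The published theorem

Choose coordinates so that the hyperplane of interest is $\mathcal X_0=\{x\in\mathcal J:x_1=0\}$, with $0$ interior to the range of $x_1$ on $\mathcal J$. For $\gamma=\gamma_0$, Theorem 2 of DPR makes three claims.

**(C1)** If $\mathcal D_kg>0$ on $\mathcal J$ for all $k$, then almost surely $\hat p=p_u$, and so $\hat g=\tilde g$, for all large $n$.

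The other two assume that the $\mathcal D_kg$ are positive off $\mathcal X_0$ and are $C^2$ near $\mathcal X_0$, and that on $\mathcal X_0$ they vanish, have zero gradient, and have nonsingular Hessian.

**(C2)** $\sup_{\mathcal J}|\hat g-\tilde g|=O_p(h^{d+(r+1)/2})$.

**(C3)** There are $\Theta=O_p(h^{d+r+1})$ and $Z_1=O_p(1)$ such that $\hat g(x)=(1+\Theta)\tilde g(x)$ for all $x\in\mathcal J$ with $|x_1|>Z_1h^{(r+1)/4}$.

If a gradient vanishes throughout $\mathcal X_0$, so do its derivatives in $x_2,\dots,x_r$. Only the $(1,1)$ entry of the Hessian can then be nonzero. Thus (C2) and (C3) are vacuous as published when $r\ge2$. Section 4.1 shows that they are false when $r=1$.

## 3. Theoretical Properties of the Estimator

We replace the Hessian condition by nondegeneracy across the hyperplane. Write $\alpha_k$ for the coefficient of $\partial_1^d$ in $\mathcal D_k$.

**Assumption A2.**

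(i) *Each constraint is either strict, meaning $\mathcal D_kg>0$ on $\mathcal J$, or binding, meaning that $\mathcal D_kg>0$ on $\mathcal J\setminus\mathcal X_0$ while $\mathcal D_kg=0$ and $\partial_1^2\mathcal D_kg>0$ on $\mathcal X_0$.*

(ii) *$\alpha_k>0$ for every binding constraint.*

(iii) *Near $\mathcal X_0$, $g$ is $C^{d+2}$ and, for a random design, $f$ is $C^{d+1}$.*

DPR take all coefficients to be nonnegative, so for $r=T=1$ this is their hypothesis together with smoothness of $f$. For $r\ge2$, Example 2 shows that (ii) cannot be omitted. Define
$$\rho=\Big(\frac{\log n}{nh^{r+2d}}\Big)^{1/2},\qquad \ell=(h^2+\rho)^{1/2},\qquad N=\Big(\frac\ell h\Big)^{(2d+1)/(4-r)}\quad(r\le3).$$
Here $\ell^2$ bounds the order of the error in $\mathcal D_k\tilde g$ near $\mathcal X_0$, so $\ell$ bounds the width of the strip where $\tilde g$ may violate a constraint. By A1(iv), $\rho=O(h^r\sqrt{\log n})$.

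**Theorem 1.** *Under Assumption A1, the following hold almost surely for all large $n$.*

(i) *If $\mathcal D_kg>0$ on $\mathcal J$ for all $k$, then $\hat p=p_u$. If $q\ge d-1$, this does not require A1(v).*

(ii) *If A2 holds and $r\le3$, then $\hat p$ exists, is unique, and*
$$\sup_{\mathcal J}|\hat g-\tilde g|=O(h^d\ell^2N^{3/2}).$$

(iii) *Under the conditions of (ii), $\Theta=nD(\hat p)$ is $O(\ell^{2d+5})$, and there is a constant $C$ such that $\hat g(x)=(1+\Theta)\tilde g(x)$ for all $x\in\mathcal J$ with $|x_1|\ge C(\ell+hN)$.*

(iv) *If A2 holds, $r\ge3$ and $q=1$, then $\hat p=p_u$.*

Part (i) is (C1). Part (iii) identifies the factor $\Theta$ as $n$ times the test statistic of DPR. The next result compares the rates with the published ones.

**Corollary 1.** *Suppose that A1 and A2 hold.*

(i) *The conclusions (C2) and (C3) hold in each of these cases:*

- *$r\in\{2,3\}$ and $\gamma=\gamma_0$;*
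- *$r\ge4$, $q=1$ and $\gamma=\gamma_0$;*
- *$r=1$ and $\gamma=1/(5+2d)$.*

(ii) *Let $r=1$ and $\gamma=\gamma_0$. Then $\Theta=o(h^{d+2})$ almost surely. If the only constraint is $g'\ge0$, then almost surely for large $n$,*
$$\sup_{\mathcal J}|\hat g-\tilde g|=O\big(h^{3/2}(\log n)^{3/4}\big),\qquad \hat g(x)=(1+\Theta)\tilde g(x)\ \text{ for }|x|\ge Ch^{1/2}(\log n)^{1/4}.$$

The proofs are in Section S3. The width $h^{1/2}(\log n)^{1/4}$ cannot be reduced in order, as we now show.

## 4. Counterexamples

Throughout this section $\mathcal I=[-2,2]^r$, $\mathcal J=[-1,1]^r$, $q=0$, $\gamma=\gamma_0$, and the errors are normal.

### 4.1. One predictor

Take $r=1$, a uniform or grid design, $g(x)=x^3$, and the constraint $g'\ge0$. Let $K$ be any kernel allowed by A1(i). Then $h\propto n^{-1/5}$ and all published hypotheses hold. Claim (C2) asserts a distance $O_p(h^2)$, and (C3) asserts a width $O_p(h^{1/2})$.

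**Theorem 2.** *In this model there is $\theta>0$ such that, almost surely for all large $n$, some points $y'>y>\theta h^{1/2}(\log n)^{1/4}$ of $\mathcal J$ satisfy*
$$\tilde g(y')-\tilde g(y)\le-\theta^2h^2\sqrt{\log n}.$$
*Consequently (C2) and (C3) both fail.*

*Proof.* Let $\ell_0=h^{1/2}(\log n)^{1/4}$. For large $n$, the interval $(\theta\ell_0,2\theta\ell_0)$ contains at least $h^{-1/2}$ disjoint intervals $(y_j-h,y_j+3h)$. Given the design, the increments $\Delta_j=\tilde g(y_j+2h)-\tilde g(y_j)$ are independent and normal.

Each $\tilde g(y)$ is a convex combination of the responses with $|X_i-y|<h$. There are at most $Cnh$ of these, by Lemma 1(a) below. The two windows in $\Delta_j$ are disjoint. Hence, conditionally on the design,
$$\operatorname{Var}\Delta_j\ge\frac{\sigma^2}{Cnh}\ge c^2h^4,\qquad E\Delta_j\le g(y_j+3h)-g(y_j-h)\le48\theta^2h^2\sqrt{\log n},$$
where $c>0$ does not depend on $\theta$. With $\Phi$ the standard normal distribution function, for small $\theta$ and large $n$,
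$$\Pr\big(\Delta_j\le-\theta^2h^2\sqrt{\log n}\big)\ge\Phi\big(-49\theta^2\sqrt{\log n}/c\big)\ge n^{-1/20}.$$
As $h^{-1/2}\asymp n^{1/10}$, the probability that none of these events occurs is at most $\exp(-c'n^{1/20})$. The Borel–Cantelli lemma gives the first assertion.

Since $\hat g$ is nondecreasing, $\sup_{\mathcal J}|\hat g-\tilde g|\ge\frac12\theta^2h^2\sqrt{\log n}$, contradicting (C2). Nor can $\hat g$ equal the same positive multiple of $\tilde g$ at both $y$ and $y'$. So in (C3), $Z_1\ge\theta(\log n)^{1/4}$ whenever $\Theta>-1$, contradicting $Z_1=O_p(1)$. ∎

### 4.2. The restrictions in Theorem 1

Let $K$ be smooth, with $\int uu^\top K(u)\,du=\mu I$. In the first two examples $f\propto e^{-4x_1x_2}$, and $b$ is the bias function of Lemma 1(c).

**Example 1 (four or more predictors).** Let $r\ge3$ and $g=x_1^3+x_2$, with the constraint $\partial_1g\ge0$. Assumptions A1 and A2 hold, and $b=-\mu(x_1+12x_1^2x_2)$. Therefore
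$$\partial_1\tilde g=3x_1^2-\mu h^2+o(h^2)\qquad\text{for }|x_1|\le h.$$
So $\partial_1\tilde g\le-\mu h^2/2$ on a strip $|x_1|\le ch$. This forces $\sup|\hat g-\tilde g|\ge c'h^3$, and every positive multiple of $\tilde g$ violates the constraint throughout the strip. Both conclusions (C2) and (C3) thus fail for $r\ge4$. For $r=3$, the distance and the width in Theorem 1 are attained.

**Example 2 (a constraint along the hyperplane).** Let $r\ge2$ and $g=x_1^2x_2+x_1$, with the constraint $\partial_2g\ge0$. Only A2(ii) fails. On $\mathcal X_0$ we have $\tilde g=-3\mu h^2x_2+o(h^2)$, while $\hat g$ is nondecreasing in $x_2$. Hence $\sup|\hat g-\tilde g|\ge ch^2$, and the conclusion (C2) fails.

**Example 3 (a rough design density).** Let $r=1$, $f\propto1+|x|^{1/2}$ and $g=x+x^2$, with the strict constraint $g''\ge0$. Only A1(v) fails. By (S.2), $\tilde g''=(L_ng)''+o(1)$, where
$$L_ng(ht)=\frac{\int K(y-t)(hy+h^2y^2)(1+|hy|^{1/2})\,dy}{\int K(y-t)(1+|hy|^{1/2})\,dy}=ht+h^{3/2}F(t)+O(h^2)$$
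and $F(t)=\int uK(u)|t+u|^{1/2}du$. The expansion holds with two derivatives in $t$ on bounded sets. The function $F$ is bounded, odd, and positive for $t>1$, so it is not convex and $F''(t_0)<0$ for some $t_0$. Then $\tilde g''(ht_0)\to-\infty$, and (C1) fails.

## 5. Discussion

The corrected theorem uses probability only to estimate kernel sums. Everything about the optimization problem is deterministic.

Some questions remain. For monotone regression with $r=1$ and $\gamma=\gamma_0$, there is a gap between our lower bound $h^2\sqrt{\log n}$ and our upper bound $h^{3/2}(\log n)^{3/4}$. At that bandwidth we do not claim that Theorem 1 is sharp for $d\ge2$, and for $d\ge3$ the region of proportionality in part (iii) is eventually empty. We give no rates for $r\ge4$ with $q\ne1$. We also do not treat boundary points, or the Priestley–Chao and Gasser–Müller estimators under a random design.

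## Supplementary Material

Bounds on random quantities hold almost surely for all large $n$. The constants $c,C>0$ are nonrandom and may change from line to line.

### S1. Kernel estimates

This section concerns only the unconstrained smoother. Write $S_nZ(x)=n^{-1}\sum_iA_i(x)Z_i$ and $\Sigma=\int uu^\top K(u)\,du$. For a grid, let $f$ be the constant $(n\times\text{cell volume})^{-1}$.

**Lemma 1.** *Under A1, the following hold uniformly in $x\in\mathcal J$ and $|s|\le d$.*

(a) *$A_i^{(s)}(x)=0$ if $|X_i-x|\ge h$, and $|A_i^{(s)}(x)|\le Ch^{-r-|s|}$. The sum of $1+Y_i^2$ over the design points in any ball of radius $h$ is at most $Cnh^r$.*

(b) *$\tilde g^{(s)}=g^{(s)}+o(1)$.*

(c) *Under A2(iii), there is a $C^d$ function $b$ such that, near $\mathcal X_0$,*
$$\tilde g^{(s)}=g^{(s)}+h^2b^{(s)}+o(h^2)+O(h^{d-|s|}\rho).$$
*For $q=1$, $b=\frac12\operatorname{tr}(\Sigma\nabla^2g)$. For $q=0$, $b=\frac12\operatorname{tr}(\Sigma\nabla^2g)+\nabla g^\top\Sigma\nabla\log f$.*

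(d) *Let $m(x)=\beta(x_1/\tau)$, with $\beta\in C_c^\infty(\mathbb R)$ fixed and $\tau=\tau_n\in[h,1]$ nonrandom. Let $Z_i=m(X_i)Y_i^2/\{g(X_i)^2+\sigma^2\}$. Then*
$$|(S_nZ)^{(s)}-m^{(s)}|\le Ch\tau^{-d-1}+o(1),$$
*with $C$ independent of the sequence $\tau_n$.*

*Condition A1(v) is not needed for (a), nor for (b) when $q\ge d-1$.*

*Proof. Fluctuations.* Let $Z_i$ be $1$, $Y_i$, $1+Y_i^2$, or the variable in (d), so that $|Z_i|\le C(1+\varepsilon_i^2)$. For a compactly supported Hölder function $H$,
$$\sup_x\Big|\frac1{nh^r}\sum_i\big[H(u_i)Z_i-E\{H(u_i)Z_i\}\big]\Big|=O(h^d\rho).\tag{S.1}$$
To see this, discard the terms with $|\varepsilon_i|>n^{1/8}$. By A1(ii) there are eventually none, and the normalized mean changes by $O(n^{-1})$. The remaining summands are $O(n^{1/4})$ and have total variance $O(nh^r)$, where $nh^r\ge cn^{2/3}$. For any $a>0$, Bernstein's inequality bounds the probability of a deviation $C(nh^r\log n)^{1/2}$ at a fixed $x$ by $n^{-a}$, if $C$ is large. Hölder continuity reduces the supremum to polynomially many points, and the Borel–Cantelli lemma gives (S.1). Taking $H$ above the indicator of the unit ball proves the last assertion of (a).

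Now $S_nZ=e_1^\top M_n^{-1}V_n$, where $V_n=(nh^r)^{-1}\sum_iP(u_i)K(u_i)Z_i$. Use the norm $|F|_h=\max_{|s|\le d}h^{|s|}\sup_{\mathcal J}|F^{(s)}|$. In this norm $EM_n$ and $EV_n$ are bounded, and by (S.1) they lie within $O(h^d\rho)$ of $M_n$ and $V_n$. Also $EM_n=f\int PP^\top K+o(1)$ is uniformly positive definite. The rules for differentiating products and inverses give the rest of (a), and
$$|S_nZ-L_nm|_h=O(h^d\rho),\qquad L_nm=e_1^\top(EM_n)^{-1}EV_n,\tag{S.2}$$
where $m$ is the regression function of $Z_i$. We have not yet used A1(v).

*Bias.* For a random design, $L_nm(x)=\int W(x,u)m(x+hu)\,du$, with
$$W(x,u)=e_1^\top\Big\{\int (PP^\top K)(y)f(x+hy)\,dy\Big\}^{-1}P(u)K(u)f(x+hu).$$
Since $\int WP^\top du=e_1^\top$, we have $\int W\,du=1$, and so
$$L_nm(x)-m(x)=\int W(x,u)\{m(x+hu)-m(x)\}\,du.\tag{S.3}$$

For a grid, $EM_n$, $EV_n$ and their scaled derivatives are Riemann sums in $u$ of mesh $O(h^2)$. A compactly supported integrand with $j\ge1$ bounded continuous derivatives gives an error $O(h^{2j})$, by the Euler–Maclaurin formula in each coordinate. For $j=0$, uniform continuity gives $o(1)$. By A1(v) we may take $j=d$ in (b), and $j=d+2$ in (c) and (d). So (S.3) holds, with $d$ derivatives, up to errors $o(1)$ and $o(h^2)$ respectively.

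The $x$-derivatives of $W$ of order at most $d$ are bounded. Leibniz's rule thus bounds the derivatives of the right side of (S.3) by
$$C\max_{|s|\le d}\ \sup_{|u|\le1}|m^{(s)}(x+hu)-m^{(s)}(x)|.$$
With (S.2), this proves (b) and (d).

Under A2(iii), the following expansions hold near $\mathcal X_0$ with $d$ derivatives in $x$:
$$\frac{f(x+hu)}{f(x)}=1+hu^\top\nabla\log f+o(h),\qquad g(x+hu)-g(x)=hu^\top\nabla g+\frac{h^2}2u^\top\nabla^2g\,u+o(h^2).$$
The first gives $W=W_0(u)+hW_1(x,u)+o(h)$. Here $W_0=e_1^\top(\int PP^\top K)^{-1}PK$ is even, because $K$ is symmetric. The term of order $h$ in (S.3) therefore vanishes, and (c) follows with
$$b=\int\big(W_1\,u^\top\nabla g+\tfrac12W_0\,u^\top\nabla^2g\,u\big)\,du.$$
For $q=0$, $W_0=K$ and $W_1=Ku^\top\nabla\log f$. For $q=1$, $W_0=K$ and $\int uW\,du=0$. These give the two formulas.

*Part (b) without A1(v).* Let $q\ge d-1$, and let $Q$ be the Taylor polynomial of $g$ at $x$ of degree $d-1$, with $Q=0$ if $d=0$. Then $L_nQ=Q$. For bounded $y$,
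$$h^{-d}(g-Q)(x+hy)=G(y)+o(1),\qquad G(y)=\sum_{|s|=d}g^{(s)}(x)\,y^s/s!.$$
Letting derivatives fall on the kernel, continuity of $f$ gives, for either design,
$$h^{-d}L_n(g-Q)(x+ht)=\int W_0(u)G(t+u)\,du+o(1),$$
with $d$ derivatives in $t$ and uniformly in $x$. The integral has bounded derivatives at $t=0$, and those of order $d$ equal $g^{(s)}(x)$. With (S.2), this gives (b). ∎

**Remark.** On a grid, the Priestley–Chao estimator is the case $q=0$ with $M_n$ replaced by $f$. The Gasser–Müller estimator also replaces $K$ by its average over a centered, rescaled grid cell. That average is a symmetric density which tends to $K$ and has the same smoothness bounds. Under A1, including (v), the proof of (a)–(d) applies to both estimators, and so do parts (i)–(iii) of Theorem 1.

### S2. The optimal weights

On $\mathbb R^n$ use the inner product $\langle v,w\rangle=n^{-1}\sum_iv_iw_i$ and its norm. Put $\psi_k(x)=(\mathcal D_kA_i(x)Y_i)_{i\le n}$. The shape constraints say that $np$ belongs to the closed convex cone
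$$\mathcal C=\{w:\langle\psi_k(x),w\rangle\ge0\text{ for all }k\text{ and all }x\in\mathcal J\}.$$
Let $\mathbf 1+z$ be the point of $\mathcal C$ nearest to $\mathbf 1=(1,\dots,1)$. It satisfies the usual conditions for projection onto a cone,
$$\langle z,\mathbf 1+z\rangle=0,\qquad\langle z,w\rangle\ge0\quad(w\in\mathcal C).\tag{S.4}$$

**Lemma 2.** *If $\|z\|<1$, then $\hat p$ exists and is unique, and*
$$n\hat p=(1+\Theta)(\mathbf 1+z),\qquad\Theta=nD(\hat p)=\frac{\|z\|^2}{1-\|z\|^2}.$$

*Proof.* By (S.4), $\langle\mathbf 1,\mathbf 1+z\rangle=\|\mathbf 1+z\|^2=1-\|z\|^2$. If $w=np$ is feasible, then $nD(p)=\|w\|^2-1$ and
$$1=\langle\mathbf 1,w\rangle\le\langle\mathbf 1+z,w\rangle\le\|\mathbf 1+z\|\,\|w\|.$$
Equality holds throughout exactly for $w=(\mathbf 1+z)/(1-\|z\|^2)$, which is feasible. ∎

**Lemma 3.** *Under A1 and A2 there is a constant $C_0\ge1$ such that, with $\tau=C_0\ell$, some vector $v$ satisfies*
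$$|v_i|\le C\ell^{d+2}|Y_i|\,I(|X_{i1}|\le2\tau),\qquad\langle\psi_k(x),\mathbf 1+v\rangle\ge\ell^2$$
*for all $i$, all $k$ and all $x\in\mathcal J$. Moreover $\langle\psi_k(x),\mathbf 1\rangle\ge\ell^2$ when $|x_1|\ge\tau$.*

*Proof.* Fix a smooth $\beta$ supported in $[-2,2]$, with $\beta(t)=t^d/d!$ on $[-1,1]$. For a constant $\kappa>0$ set
$$v_i=\kappa\tau^{d+2}\beta(X_{i1}/\tau)\,\frac{Y_i}{g(X_i)^2+\sigma^2}.$$
Since $h/\tau\le1/C_0$ and $\tau\to0$, Lemma 1(d) gives
$$\langle\psi_k(x),v\rangle=\kappa\tau^2\{\alpha_k\beta^{(d)}(x_1/\tau)+O(1/C_0)+o(1)\}.\tag{S.5}$$
This tends to zero, so Lemma 1(b) settles the strict constraints.

For a binding constraint, A2(i) and Taylor's theorem give $\mathcal D_kg\ge cx_1^2$ on $\mathcal J$. Using Lemma 1(c) near $\mathcal X_0$ and Lemma 1(b) elsewhere,
$$\langle\psi_k(x),\mathbf 1\rangle=\mathcal D_k\tilde g(x)\ge c_1x_1^2-C_1\ell^2.\tag{S.6}$$
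Choose $\kappa$ so small that, for every fixed $C_0\ge1$, (S.5) is eventually at most $c_1\tau^2/2$ in absolute value. For large $C_0$, (S.5) is at least $\kappa\alpha_k\tau^2/2$ when $|x_1|\le\tau$. Adding (S.5) and (S.6), separately for $|x_1|\le\tau$ and $|x_1|\ge\tau$, gives
$$\langle\psi_k(x),\mathbf 1+v\rangle\ge\{\tfrac12\min(\kappa\alpha_k,c_1)C_0^2-C_1\}\ell^2.$$
For large $C_0$ this is at least $\ell^2$, and so is (S.6) when $|x_1|\ge\tau$. ∎

The next lemma is a local form of the inequality $\|z\|\le\|v\|$. It is deterministic.

**Lemma 4.** *Suppose that, for all $k$ and all $x\in\mathcal J$, the vector $\psi_k(x)$ is supported on $\{i:|X_i-x|<h\}$, has norm at most $B$, and satisfies $\langle\psi_k(x),\mathbf 1+v\rangle\ge\delta>0$. Fix a point $x^*$, and for $j\ge0$ define*
$$R_j=\{i:2hj\le|X_i-x^*|<2h(j+1)\},\qquad[w]_j=\frac B\delta\,\|w1_{R_j}\|.$$
*Let $\eta=14^{-3}$ and $\nu\ge1$. If $\sum_{j\le t}[v]_j^2\le\eta(t+\nu)^3$ for all integers $t\ge0$, then $[z]_0^2\le2\eta\nu^3$.*

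*Proof.* We move $z$ toward $v$, completely on $R_0$ and by decreasing fractions $\phi_j$ on the later shells. Put $y=z-v$ and $a_j=[y]_j$, and define
$$\phi_0=1,\qquad\phi_{j+1}=\frac{a_j}{1+a_j}\,\phi_j,\qquad\pi_j=\phi_j-\phi_{j+1}.$$
Then $\pi_j\ge0$ and $\phi_{j+1}=\pi_ja_j$. Distant shells are empty, so $\phi_j$ is eventually zero and $\phi_j=\sum_{t\ge j}\pi_t$. Let $\phi y$ be the vector equal to $\phi_jy$ on $R_j$.

Any $\psi=\psi_k(x)$ is supported on some $R_j\cup R_{j+1}$, where $\phi y=\phi_{j+1}y+\pi_jy1_{R_j}$. Hence
$$\begin{aligned}\langle\psi,\mathbf 1+z-\phi y\rangle&=(1-\phi_{j+1})\langle\psi,\mathbf 1+z\rangle+\phi_{j+1}\langle\psi,\mathbf 1+v\rangle-\pi_j\langle\psi,y1_{R_j}\rangle\\&\ge\delta(\phi_{j+1}-\pi_ja_j)=0.\end{aligned}$$
So $\mathbf 1+z-\phi y\in\mathcal C$, and (S.4) gives $\langle z,\phi y\rangle\le0$. Let $U=\sum_t\pi_t(t+\nu)^3$. Since $v_i^2=z_i^2+y_i^2-2z_iy_i$,
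$$\sum_j\phi_j\big([z]_j^2+a_j^2\big)\le\sum_j\phi_j[v]_j^2=\sum_t\pi_t\sum_{j\le t}[v]_j^2\le\eta U.$$
In particular, $[z]_0^2\le\eta U$ and $\sum_j\pi_ja_j^3=\sum_j\phi_{j+1}a_j^2\le\eta U$. Summation by parts and Hölder's inequality now give
$$\begin{aligned}U&=\nu^3+\sum_j\phi_{j+1}\{(j+\nu+1)^3-(j+\nu)^3\}\le\nu^3+7\sum_j\pi_ja_j(j+\nu)^2\\&\le\nu^3+7(\eta U)^{1/3}U^{2/3}=\nu^3+U/2.\end{aligned}$$
Thus $U\le2\nu^3$. ∎

### S3. Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* (i) By Lemma 1(b), $p_u$ is eventually feasible. It is the only zero of $D$.

(ii) Take $v$ and $\tau$ from Lemma 3. By Lemma 1(a), Lemma 4 applies with $\delta=\ell^2$ and $B=Ch^{-d-r/2}$. The strip $\{x\in\mathcal I:|x_1|\le2\tau\}$ is covered by $C\ell h^{-r}$ balls of radius $h$. Therefore $\|z\|^2\le\|v\|^2=O(\ell^{2d+5})$. Lemma 2 gives existence and uniqueness of $\hat p$, the bound $\Theta=O(\ell^{2d+5})$, and
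$$\hat g(x)=(1+\Theta)\Big\{\tilde g(x)+\frac1n\sum_iz_iA_i(x)Y_i\Big\}.\tag{S.7}$$

Fix $x^*\in\mathcal J$. The part of the strip within distance $2h(t+1)$ of $x^*$ is covered by $C(\ell/h)(t+1)^{r-1}$ balls of radius $h$. Hence
$$\sum_{j\le t}[v]_j^2\le C\Big(\frac\ell h\Big)^{2d+1}(t+1)^{r-1}\le\eta N_0^{4-r}(t+1)^{r-1},\tag{S.8}$$
where $N_0\ge1$ is a constant multiple of $N$. As $1\le r\le3$, the right side is at most $\eta(t+N_0)^3$. Lemma 4 gives $[z]_0\le N_0^{3/2}$. By Lemma 1(a) and the Cauchy–Schwarz inequality,
$$\Big|\frac1n\sum_iz_iA_i(x^*)Y_i\Big|\le Ch^{-r/2}\,\frac{\ell^2}B\,[z]_0\le Ch^d\ell^2N^{3/2}.$$
Finally, $\tilde g$ is bounded and $\ell^{2d+5}\le\ell^{d+2}\le h^d\ell^2N^{3/2}$. So (S.7) proves (ii).

(iii) Suppose that $|x_1^*|\ge2\tau+2hN_0$. The left side of (S.8) is then zero if $t+1\le N_0$, and is at most $\eta(t+1)^3$ otherwise. Lemma 4 with $\nu=1$ gives $[z]_0<1/2$. By the last assertion of Lemma 3,
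$$\langle\psi_k(x^*),\mathbf 1+z\rangle\ge\ell^2-\ell^2[z]_0\ge\ell^2/2.$$
If $|X_{i1}|\ge2\tau+2hN_0+h$, every constraint involving $z_i$ has this slack. We can then move $z_i$ slightly in either direction without leaving $\mathcal C$, so minimality of $\|z\|$ forces $z_i=0$. The sum in (S.7) therefore vanishes when $|x_1|\ge2\tau+2hN_0+2h$.

(iv) Consider a binding constraint. By Lemma 1(c) and the observation on Hessians in Section 2.2,
$$\mathcal D_kb=\tfrac12\operatorname{tr}(\Sigma\nabla^2\mathcal D_kg)=\tfrac12\Sigma_{11}\partial_1^2\mathcal D_kg>0\qquad\text{on }\mathcal X_0.$$
For $r\ge3$ we have $\rho=o(h^2)$, so $\mathcal D_k\tilde g\ge ch^2$ on a neighborhood of $\mathcal X_0$ in $\mathcal J$. Lemma 1(b) covers the rest of $\mathcal J$ and the strict constraints. Hence $p_u$ is feasible. ∎

*Proof of Corollary 1.* (i) If $r=3$, then $\ell\asymp h$ and $N\asymp1$. Theorem 1 gives distance $O(h^{d+2})$, width $O(h)$, and $\Theta=O(h^{2d+5})$, as required.

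If $r=2$ and $\gamma=\gamma_0$, or $r=1$ and $\gamma=1/(5+2d)$, then $\ell\asymp h(\log n)^{1/4}$. The same three bounds hold up to powers of $\log n$, and (C2) and (C3) ask for strictly smaller exponents of $h$. If $r\ge4$ and $q=1$, use Theorem 1(iv) and take $\Theta=Z_1=0$.

(ii) Here $\ell\asymp h^{1/2}(\log n)^{1/4}$, so $\Theta=O(\ell^{2d+5})=o(h^{d+2})$. For the constraint $g'\ge0$ we have $hN=\ell$, which gives the stated width. The function $\hat g/(1+\Theta)$ is nondecreasing and equals $\tilde g$ for $|x|\ge C\ell$. For $|x|\le C\ell$ it therefore lies between $\tilde g(-C\ell)$ and $\tilde g(C\ell)$. On that interval $|\tilde g'|=O(\ell^2)$, by Lemma 1(c). Thus $\sup_{\mathcal J}|\hat g-\tilde g|=O(\ell^3+\Theta)=O(\ell^3)$. ∎
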